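# Conditionally Tight Kernel Bounds for Bounded Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bäckström, Jonsson, Ordyniak and Szeider identified fragments of SAS⁺ planning that are fixed-parameter tractable in the plan length $k$. They showed that the NP-hard ones have no polynomial kernel unless coNP ⊆ NP/poly. We classify kernel sizes for every combination of the PUBS restrictions, bounds on the numbers of preconditions and effects, and total or partial goals.

Post-unique instances with a total goal and a bounded number of effects have kernels of $O(k^4)$ bits, and of $O(k^2\log k)$ bits if the number of preconditions is also bounded. Outside the polynomial-time cases, the exponents 4 and 2 are optimal unless coNP ⊆ NP/poly. Every other fragment is polynomial-time solvable, is W[1]-hard, or has optimal kernel size $2^{\Theta(k)}$ or $2^{\Theta(k\log k)}$. These exponential lower bounds assume that the absence of a $q$-clique cannot be certified by nondeterministic circuits of polynomial size with degree independent of $q$. Assuming only FPT ≠ W[1], we also show that the known $k^k$ algorithm for post-unique planning cannot be improved to an effective $2^{o(k\log k)}$ bound.

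## 1 Introduction

In bounded planning we are given an initial state, a goal and a set of actions, and we ask whether the goal can be reached in at most $k$ steps. Two systems of restrictions have shaped the study of this problem. Bylander [6] bounds the number $p$ of preconditions and the number $e$ of effects of an action. Bäckström, Klein and Nebel [4, 5] consider instances that are post-unique (P), unary (U), binary (B) or single-valued (S).

Bäckström, Jonsson, Ordyniak and Szeider [2, 3] classified both systems with $k$ as the parameter. They found two sources of fixed-parameter tractability: restriction P, and the case $(p,e)=(0,2)$. They also observed a dichotomy for preprocessing. Unless coNP ⊆ NP/poly, each of their tractable fragments has either a kernel of constant size or no polynomial kernel.

This leaves two questions. The first is how large the kernels really are: for post-unique planning, the lower bound of [3] is super-polynomial while its algorithm gives $2^{O(k\log k)}$. The second is how far the dichotomy extends. The lower bound for restriction P uses goals that leave almost all variables unspecified, so it does not apply to the task of moving from one given state to another.

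### Our results

We combine the two systems and add restriction T, which says that the goal is a total state. Restriction U is the case $e=1$. Table 1 shows the outcome for post-unique planning.

| | $p,e$ fixed | $p$ arbitrary, $e$ fixed | $p$ fixed, $e$ arbitrary | $p,e$ arbitrary |
|---|---|---|---|---|
| arbitrary goals | $2^{k}$ | $2^{k}$ | $2^{k}$ | $2^{k\log k}$ |
| total goals | $k^2$ | $k^4$ | $2^{k}$ | $2^{k\log k}$ |

*Table 1. Kernel types of post-unique planning for $p\ge1$, with or without B and S. The polynomial-time case of S with $e=1$ is excluded.*

The entries have the following meaning.

* A problem of **type $k^2$** has a kernel of $O(k^2\log k)$ bits, and one of **type $k^4$** has a kernel of $O(k^4)$ bits. A problem of type $k^d$ has no bi-kernel of size $O(k^{d-\varepsilon})$ for any $\varepsilon>0$, unless coNP ⊆ NP/poly.
* A problem of **type $2^{g(k)}$** has a kernel of size $2^{O(g(k))}$. It has no polynomial bi-kernel unless coNP ⊆ NP/poly. It has no bi-kernel of size $2^{o(g(k))}$ under Hypothesis H, the analogue of coNP ⊄ NP/poly for W[1] stated in Section 2.

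Without P, the case $(0,2)$ has type $2^k$. All remaining fragments are polynomial-time solvable or W[1]-hard.

Under coNP ⊄ NP/poly, the dichotomy of [3] therefore survives when the two systems are combined, but it fails for total goals. Under the same assumption, every integer $d\ge2$ is the optimal kernel degree for a suitable limit on the number of unspecified goal variables. Our reductions also show that the exponent $k\log k$ in the running time of the algorithm of [3] is optimal unless FPT = W[1].

Super-exponential lower bounds have usually been derived from the Exponential Time Hypothesis [18], and so have explicit time bounds for planning [1]. Refutations of that hypothesis were announced in October 2026 [8, 20], and we do not use it. Closest to our running-time bound is the result of Kundu et al. [17] that an effective $2^{o(k)}$ algorithm for Connected Vertex Cover would imply FPT = W[1]. An exponential kernel lower bound is known for Edge Clique Cover [9]. It rests on NP-hardness for logarithmic parameter values, an approach that the algorithms of [3] make implausible here.

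### Outline

Sections 2 and 3 give the background on parameterized complexity and planning. Section 4 contains the reductions. Sections 5 and 6 prove upper and lower bounds on kernels. Section 7 assembles the classification, and Section 8 discusses the assumptions.

## 2 Parameterized Complexity

We refer to [14] for the classes FPT, W[1] and W[P]. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A *bi-kernel* of size $f(k)$ is a polynomial-time reduction that maps an instance with parameter $k$ to an equivalent instance, of some fixed problem, with at most $f(k)$ bits. It is a *kernel* if the two problems coincide.

Our exponential bounds start from the following W[1]-complete problem [21].

> **Multicolored Clique**
> *Instance:* A $q$-partite graph with parts $V_1,\dots,V_q$ of size $n$, where $q,n\ge2$.
> *Parameter:* The integer $q$.
> *Question:* Is there a clique with one vertex in every part?

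**Hypothesis H.** There is no constant $c$ such that, for every fixed $q$, the negative instances of Multicolored Clique are recognized by nondeterministic circuits of size $O(n^c)$.

Hypothesis H implies both FPT ≠ W[1] and coNP ⊄ NP/poly.

The next lemma is the counting argument of Fortnow and Santhanam [15]. We include the proof because we need the size bound.

**Lemma 1.** *Let $L\subseteq\{0,1\}^s$, and let $C$ be a circuit on $t$-tuples of $s$-bit strings with at most $2^t$ distinct outputs. Suppose the output determines whether the tuple contains a member of $L$. Then $\{0,1\}^s\setminus L$ has a nondeterministic circuit of size $O(s|C|)$, where $|C|$ also counts inputs and outputs.*

*Proof.* Let $X$ be a nonempty set of non-members of $L$. Some output has at least $(|X|/2)^t$ preimages in $X^t$, so at least half of the strings in $X$ appear in these preimages. Start with all non-members, record such an output, remove the strings that appear, and repeat. At most $s+1$ outputs are recorded. A string is a non-member exactly if it lies in a tuple whose output was recorded. The nondeterministic circuit guesses this tuple. ∎

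The first consequence is due to Dell and van Melkebeek [11].

**Lemma 2.** *Let $d$ be a positive integer and $Q$ a parameterized problem. Suppose that, for every power of two $r$, any $r^d$ strings of length $s$ can be mapped in polynomial time to an instance of $Q$ with $k\le r\cdot\mathrm{poly}(s)$ that is positive exactly if one of the strings is in SAT. Then $Q$ has no bi-kernel of size $O(k^{d-\varepsilon})$ for any $\varepsilon>0$, unless coNP ⊆ NP/poly.*

*Proof.* Take $r$ of order $s^C$ for a large constant $C$, and apply the bi-kernel to the constructed instance. For large $s$ the result has fewer than $t=r^d$ bits. Lemma 1 gives nondeterministic circuits of polynomial size for the complement of SAT. ∎

The class WK[1] in the next lemma was introduced by Hermelin et al. [16], who conjecture that its hard problems have no polynomial Turing kernels.

**Lemma 3.** *Let $g(k)=k$ or $g(k)=k\log k$. Suppose Multicolored Clique reduces in polynomial time to $Q$ with $g(k)=O(q^3\log n)$. Then:*

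1. *$Q$ is WK[1]-hard, and it has no polynomial bi-kernel unless coNP ⊆ NP/poly.*
2. *Under Hypothesis H, $Q$ has no bi-kernel of size $2^{o(g(k))}$.*
3. *Unless FPT = W[1], instances of $Q$ of size $N$ cannot be solved in time $2^{g(k)/\iota(k)}N^{O(1)}$ for any computable, nondecreasing, unbounded function $\iota$.*

We call a running time as in (3) an *effective* $2^{o(g(k))}$ bound.

*Proof.* (1) The reduction is a polynomial parameter reduction from Multicolored Clique with parameter $q\log(qn)$. That problem has both properties [16].

(2) Fix $q$. Given $t=n$ instances with parts of size $n$, form their disjoint union, which has parts of size $n^2$. Apply the reduction and then the bi-kernel. The running time is a polynomial in $n$ whose degree does not depend on $q$. Since $g(k)=O(\log n)$ for fixed $q$, the output has $n^{o(1)}$ bits, which is less than $t$ for large $n$. Lemma 1 now contradicts Hypothesis H.

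(3) Let $g(k)\le Cq^3\log n$. If $\iota(k)\ge Cq^3$, then $2^{g(k)/\iota(k)}\le n$. Otherwise $k$ is bounded by a computable function of $q$. Hence Multicolored Clique would be in FPT. ∎

## 3 Planning Framework

A *SAS⁺ instance* $\langle V,D,A,I,G\rangle$ has variables $V$, a finite domain $D$, actions $A$, a total assignment $I$ (the initial state) and a partial assignment $G$ (the goal). A *fact* is a pair $(v,x)\in V\times D$. Each action has *preconditions* and *effects*, both partial assignments, which we view as sets of facts. An action can be applied when its preconditions hold, and it then overwrites the variables in its effects. We say that it *affects* these variables. A *plan* is a sequence of actions that can be applied in turn from $I$ and ends in a state that agrees with $G$. A variable is *free* if $G$ is undefined on it.

> **Bounded SAS⁺ Planning**
> *Instance:* A SAS⁺ instance and a positive integer $k$.
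> *Parameter:* The integer $k$.
> *Question:* Is there a plan with at most $k$ steps?

We consider four restrictions.

* **P:** Every fact is an effect of at most one action, called its *achiever*.
* **B:** $|D|=2$.
* **S:** All actions that have a precondition on a variable $v$ but do not affect $v$ require the same value of $v$.
* **T:** No variable is free.

For $R\subseteq\{\mathrm{P,B,S,T}\}$, $p\ge0$ and $e\ge1$, we write $R(p,e)$ for the problem restricted to instances that satisfy $R$ and have at most $p$ preconditions and $e$ effects per action. The value $\infty$ means that there is no bound. Thus $\mathrm{PB}(\infty,1)$ is the class usually called PUB.

The following device for obtaining S goes back to Bäckström and Nebel [5].

**Lemma 4.** *A binary post-unique instance can be transformed in polynomial time into one that also satisfies S and has the same plans. The transformation preserves T and $p$, and doubles $e$ and the number of free variables.*

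*Proof.* Replace each variable $v$ by $v^0$ and $v^1$, where $v^x=1$ means $v=x$. A precondition $(v,x)$ becomes $(v^x,1)$. In effects, in $I$ and in $G$, the fact $(v,x)$ becomes the two facts $(v^x,1)$ and $(v^{1-x},0)$. Achievers remain unique, and all preconditions ask for the value 1. ∎

## 4 Hardness Results

### 4.1 Table Formulas

Most of our reductions pass through one intermediate problem. A *table formula* $\Phi$ has a set $X$ of Boolean variables and a list of *tables*. The $j$-th table has $r_j$ rows, where $r_j$ is a power of two. Each of its rows lists $\ell_j$ literals and $\mu_j$ *marks*, where $\ell_j+\mu_j\ge1$. Every mark belongs to a single row and has a *guard* in $X$. Certain pairs of distinct marks are declared to *conflict*.

A *solution* is an assignment to $X$ together with one row from each table such that:

* all literals in the chosen rows are true, and
* no two conflicting marks in the chosen rows both have true guards.

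Rows without marks may be duplicated to reach a power of two. In particular, a clause is a table with one literal per row. Put

$$W=|X|+\sum_j(\ell_j+\mu_j+\log r_j),\qquad Z=|X|+\sum_j r_j .$$

**Lemma 5.** *From $\Phi$ one can compute in polynomial time a binary post-unique instance that is positive exactly if $\Phi$ has a solution, in each of the following forms:*

* *(i) $e=1$, there are $O(Z)$ free variables, and $k=O(W)$;*
* *(ii) $e=1$, the goal is total, and $k=O(W+Z)$;*
* *(iii) the goal is total and $k=O(W)$.*

*If $\Phi$ has no marks, then every action has at most one precondition.*

*Proof.* Add the clause $x\vee\neg x$ for every $x\in X$. We first build a monotone circuit of fan-in two, with one input gate for each literal and each mark. Each row becomes a chain of AND gates over its entries. Each table becomes a complete binary tree of OR gates over its rows. A last chain of AND gates joins the tables into the output gate.

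A *selection* consists of this last chain and, for each table, one row with its AND gates, its entries and its path of OR gates to the root of the table. All selections contain the same numbers $N_\wedge$, $N_\vee$ and $N_\mu$ of AND gates, OR gates and marks. Every selection contains at least one literal of each variable.

*Variables and actions.* All planning variables are initially 0. We write $v^+$ and $v^-$ for the actions whose only effect is to set $v$ to 1 and to 0, respectively.

Every gate $g$ has a variable, also called $g$. An OR gate has five further private variables $h,c_0,c_1,\sigma_0,\sigma_1$, and a mark $g$ has a further variable $a_g$. There are also two variables $\mathit{mid}$ and $\mathit{done}$, which no action sets to 0. The action $\mathit{mid}^+$ has no precondition, and $\mathit{done}^+$ requires the output gate to be 1. The other actions are as follows, where $g_0,g_1$ are the inputs of $g$ and $i\in\{0,1\}$.

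| gate $g$ | variable $v$ | preconditions of $v^+$ | preconditions of $v^-$ |
|---|---|---|---|
| literal | $g$ | $\mathit{mid}=0$ | $\mathit{done}=1$ |
| AND | $g$ | $g_0=1$ | $g_1=1$ |
| OR | $g$ | $c_0=1$ | $h=1$ |
| | $h$ | $c_1=1$ | none |
| | $c_i$ | $\sigma_i=1$ | $\sigma_{1-i}=0$ |
| | $\sigma_i$ | none | $g_i=1$ |
| mark | $g$ | $a_g=1$ | none |
| | $a_g$ | $\mathit{mid}=1$, $\mathit{done}=0$, and $a_{g'}=0$ for all $g'$ in conflict with $g$ | $x=0$, where $x$ is the gate of the positive literal of the guard of $g$ |

We call the variables $\sigma_i$ *switches*. The idea of forcing one of two resets comes from the OR gadgets of [5] and [3, Lemma 2]. Our version needs only one precondition per action and is compatible with total goals.

The goal value is 1 for $\mathit{mid}$ and $\mathit{done}$, and 0 for all other variables except the switches. In form (i) the switches are free. In forms (ii) and (iii) their goal value is 1. In form (iii), for each $i$ and each level of each OR tree, we merge the actions $\sigma_i^+$ of that level into one action with many effects.

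Let $M\le Z$ be the total number of OR gates. Let $N_\sigma$ be $2N_\vee$ in form (i), $2M+N_\vee$ in form (ii), and $3N_\vee$ in form (iii). Set

$$k=2+2|X|+2N_\wedge+9N_\vee+4N_\mu+N_\sigma .$$

The stated restrictions and bounds on $k$ hold by construction.

**Claim 1.** *If $\Phi$ has a solution, then there is a plan of length $k$.*

Take the selection given by the solution. Raise the true literals and apply $\mathit{mid}^+$. For each selected mark $g$ with a false guard, apply $a_g^+,g^+,a_g^-$. Then, for each selected mark $g$ with a true guard, apply $a_g^+,g^+$. No two of the latter marks conflict, so these actions are applicable.

Next raise the selected AND and OR gates in topological order. An AND gate needs only $g^+$. For an OR gate with selected input $g_i$, put $j=1-i$, $o_0=g$ and $o_1=h$, and apply

$$\sigma_i^+,\ c_i^+,\ o_i^+,\ c_i^-,\ \sigma_i^-,\ \sigma_j^+,\ c_j^+,\ o_j^+,\ c_j^- .$$

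In forms (ii) and (iii), apply $\sigma_i^+$ once more. Both switches are 0 when this sequence starts. This is also true in form (iii), because only one gate on each level of each tree is selected.

Now apply $\mathit{done}^+$ and lower the selected gates in reverse topological order, using $g^-,h^-$ for an OR gate. All literals are then 0, so the remaining variables $a_g$ can be lowered. In form (ii), finish by raising the switches of the unselected OR gates. This plan has exactly $k$ steps.

**Claim 2.** *If there is a plan of length at most $k$, then $\Phi$ has a solution.*

Call a variable *active* if it has value 1 at some time. An active variable with goal value 0 is both raised and lowered. The output gate is active, and so are both inputs of an active AND gate.

If an OR gate $g$ is active, then $h$, $c_0$ and $c_1$ are active. For each $i$, choose a time $t_i$ at which $c_i^+$ is applied and a later time $t_i'$ at which $c_i^-$ is applied. Pick $i$ with $t_i<t_{1-i}$. Then $\sigma_i$ is 1 at time $t_i$ and 0 at the later time $t'_{1-i}$. So $\sigma_i^-$ is applied in between, and $g_i$ is active. It follows that the active gates contain a selection.

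We count the steps. Two are needed for $\mathit{mid}$ and $\mathit{done}$. Each active literal and each selected AND gate needs two, and each selected mark needs four. Each selected OR gate needs eight steps on $g,h,c_0,c_1$ and one that lowers a switch.

At least $N_\sigma$ further steps raise switches. In form (i), this is because both switches of a selected OR gate are active. In forms (ii) and (iii), every action that raises switches must occur, and each selected OR gate has a switch that falls from 1 to 0 and must be raised again.

By the choice of $k$, at most $|X|$ literals are active. Hence exactly one literal of each variable is active. These literals define an assignment that satisfies all literals in the selected rows.

Finally, let $g$ be a selected mark with a true guard $x$. The variable $a_g$ is raised while $\mathit{mid}=1$ and $\mathit{done}=0$. The gate $x$ was raised earlier, while $\mathit{mid}=0$, and it cannot be lowered while $\mathit{done}=0$. So $a_g$ is still 1 when $\mathit{done}$ is first raised. The preconditions prevent $a_g$ and $a_{g'}$ from being 1 at the same time when $g$ and $g'$ conflict. The selection therefore gives a solution. This proves the claim and the lemma. ∎

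**Theorem 1.** *Multicolored Clique reduces in polynomial time, with $k=O(q^2\log n)$, to each of $\mathrm{PB}(1,1)$, $\mathrm{PBS}(1,2)$, $\mathrm{PBST}(1,\infty)$ and $\mathrm{BST}(0,2)$.*

*Proof.* Name the vertices of each part by distinct strings of $L=\lceil\log n\rceil$ bits. We may assume that every two parts are joined by an edge. Take $L$ Boolean variables for each part. For each pair of parts take a table with one row per edge, whose $2L$ literals spell the names of its endpoints. This formula has no marks, it has $W=O(q^2\log n)$, and its solutions correspond to the cliques. Lemma 5(i), Lemma 5(iii) and Lemma 4 give the first three reductions.

For the fourth we pass through Set Cover, using colors and identifiers as in [12, 16]. The elements are a tag for each part, a tag for each pair of parts, and the tuples $(i,j,h,b)$ with $i\ne j$, $h\in[L]$ and $b\in\{0,1\}$. There are two kinds of sets.

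* The set of a vertex $v\in V_i$ contains the tag of $i$ and all tuples $(i,j,h,1-v_h)$.
* The set of an edge $uv$ with $u\in V_i$ and $v\in V_j$ contains the tag of $\{i,j\}$ and all tuples $(i,j,h,u_h)$ and $(j,i,h,v_h)$.

A cover by $\kappa=q+\binom q2$ sets has exactly one set per tag. Such a choice covers all tuples exactly if the chosen edges join the chosen vertices.

Introduce a variable with goal 1 for each element and a variable with goal 0 for each set, all initially 0. For each element of each set, add an action that sets both variables to 1. For each set, add an action that resets its variable. There are no preconditions. A plan needs one step for every element and one reset for every set that it uses, and this suffices. So let $k$ be the number of elements plus $\kappa$. ∎

### 4.2 Arbitrary Preconditions and Effects

The plans above encode a constant number of bits per step. We now encode $\Omega(\log k)$ bits per step by using permutations, a theme familiar from [18]. The difficulty is that a post-unique instance offers no choice of achievers. We obtain the choices from the order of the actions, and read them off with decision trees.

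**Theorem 2.** *Multicolored Clique reduces in polynomial time to $\mathrm{PBST}(\infty,\infty)$ with $k\log k=O(q^3\log n)$.*

*Proof.* Think of every action sequence as starting with a symbol $\mathit{init}$ and ending with a symbol $\mathit{fin}$. We describe the instance by *rules*. The rule $(a,c,b)$, where $c\ne a,b$, demands that $c$ occur between every occurrence of $a$ and every later occurrence of $b$. We allow $a=\mathit{init}$ and $b=\mathit{fin}$. We also allow $c=\bot$, a symbol that never occurs.

Each rule is implemented by a binary variable of its own. It is initially 1 if $a=\mathit{init}$. Otherwise it is initially 0 and $a$ sets it to 1. The action $c$ sets it to 0, and $b$ requires it to be 0. If $b=\mathit{fin}$, this requirement is part of the goal. Such an instance satisfies P, B and S, and its plans are the sequences that obey all rules. We make the goal total at the end of the proof.

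Let $K\ge2$ be least with $(K!)^K\ge n$. Then $K^2\log K=O(\log n)$. Encode the vertices of each part by distinct $K$-tuples of permutations of $[K]$. Let $\Gamma=\{0\}\cup([q]\times[K])$.

*The clock and the permutations.* Introduce actions $c_0,\dots,c_{K-1}$, an action $\mathit{stop}$, and actions $g_{\gamma,x}$ for $\gamma\in\Gamma$ and $x\in[K]$. An occurrence of $c_{K-1}$ is a *tick*. Write $m_j=g_{0,j}$ for $j\le K$, and $m_{K+1}=\mathit{stop}$. The rules are:

1. $(\mathit{init},\mathit{stop},\mathit{fin})$ and $(\mathit{init},\mathit{stop},c_0)$;
2. $(c_i,c_{i-1},c_i)$ for $1\le i<K$;
3. $(\mathit{init},g_{\gamma,x},\mathit{stop})$ for all $\gamma,x$, and $(\mathit{init},m_j,m_{j+1})$ for $1\le j<K$;
4. $(g_{\gamma,x},c_{K-1},g_{\gamma,x'})$ for all $\gamma$ and all $x\ne x'$.

**Claim 3.** *For every plan there are permutations $\pi_\gamma$ of $[K]$, for $\gamma\in\Gamma$, such that for each $j\in[K]$ the action $g_{\gamma,\pi_\gamma(j)}$ occurs before the first occurrence of $m_{j+1}$.*

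Consider the part of the plan before the first $\mathit{stop}$. It does not contain $c_0$. By Rule 2 and induction, it contains $c_i$ at most $i$ times. So the ticks cut it into at most $K$ slots. By Rules 3 and 4, the first occurrences of $g_{\gamma,1},\dots,g_{\gamma,K}$ lie in distinct slots. Hence there are exactly $K$ slots, each with one of these first occurrences, and this defines $\pi_\gamma$. By Rule 3, $\pi_0$ is the identity. The claim follows.

*The decision trees.* For each pair $i<i'$ of parts we build a tree with its own actions. List the $2K^2$ *positions* $(j,\gamma)$, where $j\in[K]$ and $\gamma\in\{i,i'\}\times[K]$, in lexicographic order. A node $w$ assigns values from $[K]$ to an initial segment of this list, such that positions with the same $\gamma$ receive distinct values. Its children $wx$ assign a value $x$ to the next position. A leaf thus describes two $K$-tuples of permutations.

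Every inner node $w$ has an action $\mathit{read}_w$. Every node $w$ other than the root has an action $\mathit{enter}_w$, except that $\mathit{enter}_w=\bot$ if $w$ is a leaf that does not encode an edge between $V_i$ and $V_{i'}$. For each inner node $w$, with next position $(j,\gamma)$, we add the rules:

5. $(\mathit{init},\mathit{read}_w,\mathit{fin})$ if $w$ is the root, and $(\mathit{enter}_w,\mathit{read}_w,\mathit{fin})$ otherwise;
6. $(\mathit{init},m_{j+1},\mathit{read}_w)$;
7. $(g_{\gamma,x},\mathit{enter}_{wx},\mathit{read}_w)$ for each child $wx$.

Each tree has depth $2K^2$ and $(K!)^{2K}=n^{O(1)}$ leaves, so the construction takes polynomial time. Put $k=3q^2K^2$. Then $k\log k=O(q^3\log n)$.

**Claim 4.** *If there is a plan, then there is a clique.*

Take the permutations from Claim 3. In each tree, follow the path that assigns $\pi_\gamma(j)$ to position $(j,\gamma)$. The read action of the root occurs by Rule 5.

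Suppose $\mathit{read}_w$ occurs for a node $w$ on the path with next position $(j,\gamma)$, and let $x=\pi_\gamma(j)$. By Rule 6 and Claim 3, $g_{\gamma,x}$ occurs before $\mathit{read}_w$. By Rule 7, $\mathit{enter}_{wx}$ occurs. If $wx$ is an inner node, then $\mathit{read}_{wx}$ occurs by Rule 5.

So the enter action of the leaf occurs, and the leaf encodes an edge. Since this holds in every tree, the tuples $(\pi_{(i,1)},\dots,\pi_{(i,K)})$ for $i\in[q]$ encode a clique.

**Claim 5.** *If there is a clique, then there is a plan of length at most $k$. Its final state can be computed in polynomial time without knowing the clique.*

Let the permutations $\pi_\gamma$, for $\gamma\ne0$, encode the clique. They determine a path in each tree. For $j\in[K]$ define three sequences.

* $C_j$ is $c_{K-j},\dots,c_{K-1}$.
* $F_j$ lists the actions $g_{\gamma,\pi_\gamma(j)}$ with $\gamma\ne0$.
* $E_j$ goes through the trees one by one. In each tree it lists $\mathit{enter}_{wx},\mathit{read}_w$ for those edges $(w,wx)$ of the path that assign a position of the form $(j,\gamma)$, from the top down.

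Let $\Sigma$ be the sequence that, for $x=1,\dots,K$ in turn, lists $C_K$ and then all $g_{\gamma,x}$ with $\gamma\in\Gamma$. The plan is

$$m_1F_1\quad C_1m_2E_1F_2\quad C_2m_3E_2F_3\quad\cdots\quad C_{K-1}m_KE_{K-1}F_K\quad m_{K+1}E_K\quad \Sigma .$$

Rules 1, 3, 5 and 6 hold by inspection. Rule 2 holds because, whenever a clock block contains $c_i$ with $i\ge1$, the next clock block contains $c_{i-1}$ before $c_i$. Rule 4 holds because any two occurrences of actions $g_{\gamma,x}$ with the same $\gamma$ are separated by a clock block.

For Rule 7, consider $\mathit{read}_w$ in $E_j$, with next position $(j,\gamma)$. The actions $g_{\gamma,x}$ applied so far are those with $x\in\{\pi_\gamma(1),\dots,\pi_\gamma(j)\}$. All these values except $\pi_\gamma(j)$ are already used in $w$ and give no child. For $x=\pi_\gamma(j)$, the action $\mathit{enter}_{wx}$ immediately precedes $\mathit{read}_w$.

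The length of the plan is at most $2K^2+2K(qK+1)+1+4K^2\binom q2\le k$.

The final value of a variable affected by $\Sigma$ depends only on $\Sigma$, which does not depend on the clique. The other variables belong to Rule 1, Rule 5, or Rule 6 with $j=K$, and they all end with value 0. This proves the claim.

We take the final state from Claim 5 as the goal. It extends the previous goal, so Claim 4 still applies, and the theorem follows. ∎

### 4.3 Instances That Are Not Post-Unique

The W[1]-hardness results of [3] carry over to total goals.

**Proposition 1.** *$\mathrm{BST}(0,3)$ and $\mathrm{BST}(1,1)$ are W[1]-hard.*

*Proof.* The instances of [3, Theorem 3] already lie in $\mathrm{BST}(0,3)$. Those of [3, Theorem 2] lie in $\mathrm{BS}(1,1)$, start in the all-zero state, and have only preconditions with value 1. The proof there shows that every plan raises at least $\binom q2+q$ free variables, and the plan built from a clique raises exactly that many.

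Give each free variable the goal 0 and a reset action without preconditions, and increase the length bound by $\binom q2+q$. The plan built from a clique extends to the new instance. Conversely, deleting the new actions from a plan leaves a plan within the old bound. ∎

## 5 Kernel Upper Bounds

Except in Proposition 3, all instances in this section are post-unique. We first show that it is enough to bound the number of actions. The proof uses the notion of a threat from partial-order planning [19].

**Lemma 6.** *An instance with $m$ actions can be reduced in polynomial time, by deleting variables and renaming values, to an instance of size $m^{O(1)}$ with the same plans.*

*Proof.* Regard $\mathit{init}$ as having effects $I$ and $\mathit{fin}$ as having preconditions $G$. Say that a variable $v$ *witnesses* the rule $(a,c,b)$ if $b$ requires $(v,x)$, $a$ sets $v$ to a different value, and $c$ is the achiever of $(v,x)$ in $A$, or $\bot$ if there is none. Here $c=b$ is allowed, and the rule asks for an occurrence of $c$ strictly between those of $a$ and $b$.

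A plan obeys every witnessed rule. Conversely, if a requirement $(v,x)$ of $b$ fails, then the rule given by the last preceding $a$ that affects $v$ is violated. So the plans depend only on the set of witnessed rules. Keep one witness for each of the at most $(m+1)^3$ rules. At most $2m+2$ values of each variable are mentioned, so the domain can be reduced to at most this size. ∎

Call a variable $v$ *open* if it is free or $G[v]\ne I[v]$. Let $\mathrm{res}(v)$ be the achiever of $(v,I[v])$, if there is one. An action $a$ *forces* an action $c$ in two cases:

* $c$ achieves a precondition $(v,x)$ of $a$ with $x\ne I[v]$;
* $a$ affects a variable $v$ that is not open, and $c=\mathrm{res}(v)$.

In both cases every plan that contains $a$ contains $c$. A set of actions is *closed* if it contains all actions forced by its members. Let $\mathrm{cl}(a)$ be the least closed set containing $a$. Let $A_0$ be the least closed set containing the achievers of all goal facts that are false initially. Every plan contains all of $A_0$.

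An open variable $v$ is *contested* in $F\subseteq A$ if some action of $F$ affects $v$ and some action of $F$ has the precondition $(v,I[v])$.

**Lemma 7.** *Let $\omega$ be a plan and $F\supseteq A_0$ a closed set. Suppose $\mathrm{res}(v)\in F$ whenever $v$ is contested in $F$ and $\mathrm{res}(v)$ occurs in $\omega$. Then deleting all actions outside $F$ from $\omega$ leaves a plan.*

*Proof.* Consider a fact $(v,x)$ required by the goal or by an occurrence of an action of $F$. If no earlier action of $\omega$ affects $v$, the fact still holds after the deletion. Otherwise let $c$ be the last such action, which is the achiever of $(v,x)$. If $c\in F$, the fact again still holds.

Suppose $c\notin F$. Since $F$ is closed and contains $A_0$, we have $x=I[v]$ and $c=\mathrm{res}(v)$. We claim that no action of $F$ affects $v$. If one did and $v$ were not open, it would force $c$. If one did and $v$ were open, then $(v,x)$ would not be a goal fact, so $v$ would be contested in $F$. Either way $c\in F$, a contradiction. Hence $v$ keeps its initial value $x$ after the deletion. ∎

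**Theorem 3.** *If $p$ or $e$ is finite, then $\mathrm P(p,e)$ has a kernel of size $2^{O(k)}$.*

*Proof.* Let $d=\min(p,e)$. If the input has fewer than $2^{dk}$ bits, return it. Otherwise build a search tree whose nodes carry closed sets $F$, starting from $A_0$.

Discard a node if $|F|>k$. If not, look for a variable $v$ that is contested in $F$ and has not been considered on the current branch. If there is none, the node is a surviving leaf. If there is one, create a child with the set $F$ and, if $\mathrm{res}(v)$ exists, a child with the set $F\cup\mathrm{cl}(\mathrm{res}(v))$.

A set of at most $k$ actions has at most $dk$ contested variables, and they stay contested as the set grows. So the tree has depth at most $dk$ and can be built in polynomial time.

Given a plan $\omega$ of length at most $k$, follow the branch that adds $\mathrm{cl}(\mathrm{res}(v))$ exactly when $\mathrm{res}(v)$ occurs in $\omega$. All sets on this branch consist of actions of $\omega$, so it ends in a surviving leaf, and Lemma 7 applies there. We may therefore keep only the at most $k2^{dk}$ actions of the surviving leaves. Lemma 6 completes the proof. ∎

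**Theorem 4.** *Fix a finite $e$. An instance of $\mathrm P(p,e)$ with $u$ free variables can be reduced in polynomial time to an equivalent instance with $O(M)$ actions and variables, where $M=k(k+u)$. This instance can be written with $O(M^2)$ bits, and with $O(M\log M)$ bits if $p$ is fixed and finite.*

*In particular, $\mathrm{PT}(p,e)$ has a kernel of $O(k^4)$ bits, and of $O(k^2\log k)$ bits for finite $p$.*

*Proof.* Reject if $|A_0|>k$ or if more than $ek$ goal facts are false initially. Now at most $ek+u$ variables are open. Keep only $A_0$ and those sets $\mathrm{cl}(\mathrm{res}(v))$, for open $v$, that have at most $k$ members. This leaves $O(M)$ actions.

To see that this is safe, let $\omega$ be a plan of length at most $k$. Let $F$ be the union of $A_0$ and the sets $\mathrm{cl}(\mathrm{res}(v))$ for which $v$ is open and $\mathrm{res}(v)$ occurs in $\omega$. Each of these sets consists of actions of $\omega$, so all of $F$ was kept. Lemma 7 applies to $F$.

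Next delete every action with more than $ek$ initially false preconditions, since it cannot be applied within $k$ steps. The remaining actions affect $O(M)$ variables, and all other variables are constant. Reject if a constant variable contradicts the goal. Otherwise delete the actions whose preconditions contradict a constant variable, and then delete the constant variables.

After renaming values, a fact takes $O(\log M)$ bits. This gives the bound for finite $p$. For arbitrary $p$, describe an action by listing its effects and its $O(k)$ initially false preconditions, and by giving a vector of $O(M)$ bits for its initially true preconditions. Since $k\log M=O(M)$, the total is $O(M^2)$. ∎

These kernels only delete actions and variables and rename values, or else return a trivial negative instance. They therefore preserve B, S and T.

**Proposition 2.** *$\mathrm P(0,\infty)$ is solvable in polynomial time.*

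*Proof.* No variable is ever contested, so Lemma 7 applies with $F=A_0$. Without preconditions, only the last occurrence of an action matters. Hence a shortest plan, if there is one, is an ordering of $A_0$.

Consider the goal facts that are false initially or are contradicted by an effect of an action in $A_0$. An ordering is a plan exactly if each such fact has an achiever in $A_0$ that follows all actions contradicting the fact. The existence of such an ordering is decided by topological sorting. ∎

The last two upper bounds follow from known algorithms.

**Proposition 3.** *$\mathrm P(\infty,\infty)$ has a kernel of size $2^{O(k\log k)}$, and $\emptyset(0,2)$ has a kernel of size $2^{O(k)}$. The same holds under any further restrictions from B, S and T.*

*Proof.* The first problem is solvable in time $k^kN^{O(1)}$ [3, Theorem 6]. The second reduces to Directed Steiner Tree with one terminal for each initially false goal fact [3, Lemma 1 and Theorem 7]. A positive instance has at most $2k$ such facts, so the algorithm of Dreyfus and Wagner [13] takes time $9^kN^{O(1)}$. In each case, solve the instance if $N$ exceeds the exponential factor, and return it unchanged otherwise. ∎

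## 6 Kernel Lower Bounds

### 6.1 Exponential Bounds

Lemma 3 and Theorems 1 and 2 immediately give the following.

**Theorem 5.** *Let $g(k)=k$ for $\mathrm{PB}(1,1)$, $\mathrm{PBS}(1,2)$, $\mathrm{PBST}(1,\infty)$ and $\mathrm{BST}(0,2)$, and let $g(k)=k\log k$ for $\mathrm{PBST}(\infty,\infty)$. Each of these five problems:*

1. *is WK[1]-hard and has no polynomial bi-kernel unless coNP ⊆ NP/poly;*
2. *has no bi-kernel of size $2^{o(g(k))}$ under Hypothesis H;*
3. *has no algorithm with an effective $2^{o(g(k))}$ bound unless FPT = W[1].*

### 6.2 Polynomial Bounds

We now show that both degrees in Theorem 4 are optimal. The arrangement of instances in a block matrix follows Dell and Marx [10].

**Lemma 8.** *Let $r$ and $\rho$ be powers of two. In each case below, $t$ strings of length $s$ can be mapped in polynomial time to a table formula that has a solution exactly if one of the strings is in SAT:*

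* *(a) $t=\rho r$, and the formula has no marks;*
* *(b) $t=(\rho r)^2$.*

*In both cases $W\le r\cdot\mathrm{poly}(s)+O(\log\rho)$ and $Z\le r\cdot\mathrm{poly}(s)+O(\rho)$.*

*Proof.* By the Cook–Levin theorem there is a 3-CNF formula $\psi(y,z)$ of size $\mathrm{poly}(s)$ such that $y\in\{0,1\}^s$ is in SAT exactly if $\psi(y,z)$ holds for some $z$. Both table formulas contain the clauses of $\psi$. Their other tables will be solvable for a given $y$ exactly if $y$ is one of the input strings. Below, $i,i'\in[\rho]$, $j,j'\in[r]$, $h\in[s]$ and $b\in\{0,1\}$.

(a) Index the strings as $y^{i,j}$, and introduce variables $x_{j,h}$ and $\lambda_j$. Add a table with $\rho$ rows, where row $i$ states that $x_{j,h}=y^{i,j}_h$ for all $j$ and $h$. Add the clause $\bigvee_j\lambda_j$ and clauses expressing $\lambda_j\to(y_h\leftrightarrow x_{j,h})$.

A solution with row $i$ and a true variable $\lambda_j$ has $y=y^{i,j}$. Conversely, $y=y^{i,j}$ is obtained by choosing row $i$ and making $\lambda_j$ the only true $\lambda$-variable.

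(b) Index the strings as $y^{i,j,i',j'}$, and introduce variables $x_{j,h,b}$, $\lambda_j$ and $\tau_{j'}$. Add two tables with $\rho$ rows each.

* Row $i$ of the first consists of the marks $(i,j,h,b)$, with guards $x_{j,h,b}$.
* Row $i'$ of the second consists of the marks $(i',j')$, with guards $\tau_{j'}$.

The marks $(i,j,h,b)$ and $(i',j')$ conflict if $y_h^{i,j,i',j'}\ne b$, and there are no other conflicts. Add the clauses $\bigvee_j\lambda_j$ and $\bigvee_{j'}\tau_{j'}$, and the clauses $(\lambda_j\wedge y_h=b)\to x_{j,h,b}$.

Consider a solution with rows $i,i'$ and true variables $\lambda_j,\tau_{j'}$. For every $h$, the marks $(i,j,h,y_h)$ and $(i',j')$ have true guards, so they do not conflict. Hence $y=y^{i,j,i',j'}$. Conversely, for this value of $y$, choose rows $i,i'$ and make only $\lambda_j$, $\tau_{j'}$ and the variables $x_{j,h,y_h}$ true among the new variables. No conflict arises.

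In both cases there are at most two tables with $\rho$ rows, each row having $O(rs)$ entries. There are at most two clauses of length $r$, and $r\cdot\mathrm{poly}(s)$ variables and clauses of constant length. This gives the bounds on $W$ and $Z$. ∎

**Theorem 6.** *Let $\varepsilon>0$ and assume coNP ⊄ NP/poly.*

1. *$\mathrm{PBT}(1,1)$ and $\mathrm{PBST}(1,2)$ have no bi-kernel of size $O(k^{2-\varepsilon})$.*
2. *$\mathrm{PBT}(\infty,1)$ and $\mathrm{PBST}(\infty,2)$ have no bi-kernel of size $O(k^{4-\varepsilon})$.*

*Proof.* Apply Lemma 8 with $\rho=r$, then Lemma 5(ii), and then Lemma 4 where S is required. This combines $r^2$ strings in case (a), and $r^4$ strings in case (b), into one instance with $k\le r\cdot\mathrm{poly}(s)$. Now apply Lemma 2. ∎

The same construction shows how the degree grows with the number of free variables.

**Corollary 1.** *Fix an integer $c\ge1$, and consider instances with at most $k^c$ free variables. For $\mathrm{PB}(1,1)$ they have bi-kernels of $O(k^{c+1}\log k)$ bits, and for $\mathrm{PB}(\infty,1)$ they have bi-kernels of $O(k^{2c+2})$ bits. Neither exponent can be lowered unless coNP ⊆ NP/poly.*

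*Proof.* The upper bounds are instances of Theorem 4. For the lower bounds, apply Lemma 8 with $\rho=r^c$ and then Lemma 5(i). For a suitable polynomial $f$, the result has $k\le rf(s)$ and at most $(rf(s))^c$ free variables.

Pad the instance until $k=rf(s)$. Each padding step adds a variable with initial value 0 and goal 1, adds an achiever for it without preconditions, and increases $k$ by one. Lemma 2 applies with $d=c+1$ and $d=2c+2$, respectively. ∎

## 7 Summary of Results

The results combine into the following classification. The types, including the assumptions behind their lower bounds, are as defined in Section 1.

**Theorem 7.** *Let $R\subseteq\{\mathrm{P,B,S,T}\}$, $0\le p\le\infty$ and $1\le e\le\infty$.*

1. *If $\mathrm P\notin R$, then $R(p,e)$ is polynomial-time solvable for $(p,e)=(0,1)$, has type $2^k$ for $(p,e)=(0,2)$, and is W[1]-hard otherwise.*
2. *If $\mathrm P\in R$, then $R(p,e)$ is polynomial-time solvable if $p=0$, or if $\mathrm S\in R$ and $e=1$. Otherwise it has the type given in Table 1.*

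*Proof.* (1) For $(0,1)$, a shortest plan takes one action for each initially false goal fact. The case $(0,2)$ follows from Proposition 3 and Theorem 5. Every other fragment contains one of the problems in Proposition 1.

(2) The polynomial cases are Proposition 2 and the algorithm of Bäckström and Nebel for shortest plans under restrictions P, U and S [5]. The upper bounds in the table are Theorems 3 and 4 and Proposition 3. For the lower bounds, note that a bi-kernel for a fragment is also a bi-kernel for every fragment that it contains.

* If $p=e=\infty$, the fragment contains $\mathrm{PBST}(\infty,\infty)$.
* If $p$ is finite and $e=\infty$, it contains $\mathrm{PBST}(1,\infty)$.
* If $e$ is finite and $\mathrm T\notin R$, it contains $\mathrm{PB}(1,1)$ or $\mathrm{PBS}(1,2)$.
* If $e$ is finite and $\mathrm T\in R$, it contains a problem of Theorem 6(1), and for $p=\infty$ also a problem of Theorem 6(2).

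Theorem 5 covers the first three cases, and Theorem 6 covers the last. ∎

## 8 Discussion

In [3], restriction U separates W[1] from W[2], but the fragments PUB and PBS are indistinguishable. Under the stated assumptions, our results separate them. Bounding the number of effects lowers the optimal kernel size from $2^{\Theta(k\log k)}$ to $2^{\Theta(k)}$, and with total goals it lowers it to a polynomial. Bounding the number of preconditions gives the first improvement but not the second.

The tight exponential kernel bounds need Hypothesis H, and we do not know whether it follows from the assumptions used in [3]. Some parameterized hardness is, however, necessary for the last column of Table 1. If FPT = W[P], then for some unbounded nondecreasing $\iota$, polynomial-time computations with $\iota(N)\log N$ nondeterministic bits can be made deterministic in polynomial time [7, 14]. A branch of the search tree in [3, Theorem 6] is described by $O(k\log k)$ bits. Every post-unique instance could then be solved in polynomial time or would already have size $2^{o(k\log k)}$.

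It remains open whether the exponential kernel bounds follow from FPT ≠ W[1] together with coNP ⊄ NP/poly. We also do not know whether the logarithmic factor in the $O(k^2\log k)$ kernel can be removed.
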